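# A short proof of the asymptotic unbiasedness of the posterior covariance information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Iba and Yano that the posterior covariance information criterion is asymptotically unbiased for the Gibbs generalisation error. The proof varies the weight of one observation in the criterion itself and differentiates once. After centring, a single term of the derivative survives, so neither sensitivity formulae nor a second-order expansion is needed. The argument also removes one of the three conditions of the original theorem and gives a finite-sample bound. We illustrate the bound with a location-shift model and with a heavy-tailed prior that the original theorem does not cover.

## 1 Introduction

Posterior simulation is now a routine part of data analysis, and it applies equally to generalised posteriors, in which a loss function takes the place of the likelihood (Bissiri et al., 2016). It is therefore useful to be able to assess predictions from the posterior sample already at hand.

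Several criteria serve this purpose. Spiegelhalter et al. (2002) introduced the deviance information criterion. Watanabe (2010a) corrected the training error by posterior variances of log-likelihoods, obtaining the widely applicable information criterion (WAIC). Watanabe (2010b) related WAIC to leave-one-out cross validation through a cumulant expansion. Iba and Yano (2025) replaced the variances by covariances between an evaluation function and a score function. Their main result, Theorem 2.4, states that this posterior covariance information criterion (PCIC) is asymptotically unbiased for the Gibbs generalisation error.

Most of the work in their proof, however, lies in an auxiliary lemma. They expand a posterior mean to second order in the weight of an observation, and so have to identify two derivatives. The first is the classical local sensitivity formula (Gustafson, 1996; Millar and Stewart, 2007; Giordano et al., 2018). The second, which also appears in Giordano and Broderick (2023) and Iba (2024), is obtained by repeated use of the quotient rule under a domination condition. More recently, Kariya (2026, Proposition 1) derived an integral form of the remainder. That derivation is brief, but it treats only the log loss and assumes the regularity it needs.

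In this study, we prove the theorem for general evaluation and score functions without the lemma. The proof has three features. First, it computes one first derivative, and only one term of that derivative is nonzero. Second, it needs no domination condition. Third, it bounds the bias at each sample size by a quantity that can be small even when the original remainder bound is infinite.

Why does one derivative suffice? If an observation has weight $t$, its score is multiplied by $t$, and so is its covariance correction. At $t=0$ the correction disappears and the observation becomes a test point. The criterion therefore passes continuously into an exactly unbiased estimate of the generalisation error at sample size $n-1$, and we only have to bound its rate of change.

Section 2 gives the setting and the whole proof. Section 3 works out two examples. Section 4 compares the proof with earlier arguments and comments on the plug-in criterion. Appendix A lists the conditions.

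## 2 Proposed proof

Let $X_1,X_2,\ldots$ be independent and identically distributed, and write $X^n=(X_1,\ldots,X_n)$. Let $\pi$ be a prior density on $\Theta\subset\mathbb R^p$. The score function $s(x,\theta)$ and the evaluation function $\nu(x,\theta)$ are real-valued and measurable.

### 2.1 Predictive evaluation

Let $\mathbb E_{\rm pos}[\,\cdot\mid X^n]$ and $\mathrm{Cov}_{\rm pos}[\,\cdot,\cdot\mid X^n]$ refer to the generalised posterior, whose density is proportional to $\exp\{\sum_{i=1}^n s(X_i,\theta)\}\pi(\theta)$. The Gibbs generalisation error and its estimate are

$$
\mathcal G_n=\mathbb E_{X_{n+1}}\big[\mathbb E_{\rm pos}[\nu(X_{n+1},\theta)\mid X^n]\big],
$$

$$
\mathrm{PCIC}_{\rm G}=\frac1n\sum_{i=1}^n\Big\{\mathbb E_{\rm pos}[\nu(X_i,\theta)\mid X^n]-\mathrm{Cov}_{\rm pos}[\nu(X_i,\theta),s(X_i,\theta)\mid X^n]\Big\}. \tag{1}
$$

The bias is measured against the excess error

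$$
r_n=\mathbb E[\mathcal G_n]-\min_{\theta\in\Theta}\mathbb E[\nu(X_{n+1},\theta)].
$$

As in the original theorem, these quantities are understood to be well defined. That is, the minimum exists, and for all large $n$:

- almost surely, the posterior is proper, and $\nu(X_i,\cdot)$, $s(X_i,\cdot)$ and their product are integrable under it for $i\le n$;
- $\mathbb E_{\rm pos}[\nu(X_{n+1},\theta)\mid X^n]$ exists almost surely and is an integrable random variable.

### 2.2 Fractional-observation interpretation

Fix the data, and abbreviate $\nu=\nu(X_1,\cdot)$ and $s=s(X_1,\cdot)$. Let $P$ be the posterior given $X_2,\ldots,X_n$, so that the full posterior is proportional to $e^s\,dP$. Well-definedness at sample sizes $n-1$ and $n$ gives, almost surely,

$$
\int(1+|\nu|)\,(1+e^s+|s|e^s)\,dP<\infty. \tag{2}
$$

For $0\le t\le1$, put $Z(t)=\int e^{ts}dP$, and let $E_t$ and $\mathrm{Cov}_t$ refer to the probability measure $e^{ts}dP/Z(t)$. This is the posterior in which $X_1$ has score $ts$. The corresponding summand of the criterion is

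$$
g(t)=E_t[\nu]-\mathrm{Cov}_t[\nu,ts]
=\frac{1}{Z(t)}\int\nu\,(1-ts)\,e^{ts}\,dP+E_t[\nu]\,E_t[ts]. \tag{3}
$$

Thus $g(1)$ is the first summand in (1), and $g(0)$ is the error at $X_1$ of a posterior that has not used $X_1$. Finally, for $0<w<1$, put

$$
\kappa(w)=E_w\big[(\nu-E_w[\nu])(s-E_w[s])^2\big].
$$

### 2.3 Theoretical results

Iba and Yano (2025) assume Conditions C1–C3 of Appendix A. Conditions C1 and C2 say that $\mathbb E[\mathcal G_{n-1}]-\mathbb E[\mathcal G_n]$ and $\mathbb E[\sup_w|\kappa(w)|]$, respectively, are $o(r_n)$. Condition C3 is the domination condition. The following statement contains their theorem.

**Theorem 2.1.** *If $R_n:=\mathbb E\big[\int_0^1w|\kappa(w)|\,dw\big]$ is finite, then*

$$
\big|\mathbb E[\mathrm{PCIC}_{\rm G}]-\mathbb E[\mathcal G_{n-1}]\big|\le R_n. \tag{4}
$$

*In particular, under Conditions C1 and C2,*

$$
\mathbb E[\mathrm{PCIC}_{\rm G}]=\mathbb E[\mathcal G_n]+o(r_n). \tag{5}
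$$

*Proof.* *Step 1. Regularity.* Considering the two signs of $s$ separately, we have

$$
\begin{aligned}
|ts|^je^{ts}&\le 1+|s|^je^s &&(0\le t\le1,\ j=0,1),\\
|s|^ke^{ts}\le k!\,\varepsilon^{-k}e^{ts+\varepsilon|s|}&\le k!\,\varepsilon^{-k}(1+e^s) &&(0<\varepsilon\le t\le1-\varepsilon,\ k=0,1,\ldots).
\end{aligned}
$$

By (2) and dominated convergence, the first bound makes $g$ continuous on $[0,1]$. The second shows that on $(0,1)$ the function $\kappa$ is finite and the integrals in (3) may be differentiated under the integral sign any number of times.

*Step 2. The derivative.* Fix $w\in(0,1)$. Adding constants to $\nu$ and $s$ preserves (2), the operators $E_t$ and the function $\kappa$, and it changes $g$ only by a constant. We may therefore assume that $E_w[\nu]=E_w[s]=0$.

Now differentiate the right side of (3) at $t=w$. The last term contributes nothing, because both of its factors vanish at $w$. The denominator contributes nothing, because $Z'(w)=Z(w)E_w[s]=0$. Since $\partial_t\{(1-ts)e^{ts}\}=-ts^2e^{ts}$, what remains is

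$$
g'(w)=-w\,E_w[\nu s^2]=-w\,\kappa(w). \tag{6}
$$

*Step 3. Averaging.* Steps 1 and 2 give $\mathbb E|g(1)-g(0)|\le R_n$. Because $X_1$ is independent of $X_2,\ldots,X_n$, the variable $g(0)$ is integrable with mean $\mathbb E[\mathcal G_{n-1}]$. Hence $g(1)$ is integrable. Its mean is $\mathbb E[\mathrm{PCIC}_{\rm G}]$, since the summands in (1) are identically distributed. This proves (4).

Under C2, $R_n\le\frac12\mathbb E[\sup_w|\kappa(w)|]=o(r_n)$, and C1 then turns (4) into (5). ∎

**Remark 2.2 (Necessity of C1).** Condition C2 enters only through $R_n=o(r_n)$. Under this weaker assumption, (4) shows that (5) holds if and only if C1 holds.

## 3 Applications

We give two examples, neither of which is needed for the proof:

- a location-shift model, where (6) can be checked directly;
- a heavy-tailed prior, where (5) holds although C2 and C3 fail.

### 3.1 Application to a location-shift model

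Let $X_i$ have mean zero and variance one. Take the standard normal prior, $s(x,\theta)=-(x-\theta)^2/2$ and $\nu(x,\theta)=(x-\theta)^2$. Put $v=1/(n+w)$ and $D=nX_1-\sum_{i=2}^nX_i$. Under $E_w$, the residual $X_1-\theta$ is normal with mean $Dv$ and variance $v$. Its moments give

$$
g(w)=D^2v^2+v+w(2D^2v^3+v^2),\qquad \kappa(w)=6D^2v^4+2v^3.
$$

Since $dv/dw=-v^2$, these expressions satisfy (6).

Here $\mathbb E[D^2]=n^2+n-1$, so $\mathbb E[\sup_w|\kappa(w)|]=O(n^{-2})$, while $r_n=(2n+1)/(n+1)^2$. Thus C1 and C2 hold, and the bias is $O(n^{-2})$. Condition C3 also holds, with a polynomial multiple of the prior density as the dominating function.

### 3.2 Application to a heavy-tailed prior

Let $X_i$ be uniform on $\{0,1\}$ and let $\Theta=[0,\infty)$. Take $s(x,\theta)=-x\theta$, $\nu(x,\theta)=1-e^{-\theta}$, and the Lévy prior with Laplace transform $e^{-\sqrt\lambda}$. The mean of $\nu$ under the density proportional to $e^{-\lambda\theta}\pi(\theta)$ is

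$$
F(\lambda)=1-\exp\{\sqrt\lambda-\sqrt{\lambda+1}\}.
$$

As $\lambda\to0$, we have $F''(\lambda)\sim\lambda^{-3/2}/(4e)$. As $\lambda\to\infty$, we have $F(\lambda)\sim(4\lambda)^{-1/2}$ and $F''(\lambda)=O(\lambda^{-5/2})$.

Put $K=X_2+\cdots+X_n$. If $X_1=0$, then $\kappa=0$. If $X_1=1$, direct calculation gives $g(w)=F(K+w)-wF'(K+w)$, so $\kappa(w)=F''(K+w)$ by (6).

The event $\{X_1=1,K=0\}$ has positive probability. On it, $\kappa$ is unbounded, and $s$ is not $P$-integrable because the prior has infinite mean. Hence the left side of C2 is infinite, and C3 fails, for every $n$.

Nevertheless, $w|F''(w)|$ is integrable at zero, so $R_n\le C\,\mathbb E[(1+K)^{-5/2}]$ for some constant $C$. By Hoeffding's inequality, $K/n$ leaves any fixed neighbourhood of $1/2$ with exponentially small probability. It follows that

$$
R_n=O(n^{-5/2}),\qquad r_n=\mathbb E[F(K+X_1)]\sim(2n)^{-1/2}.
$$

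Thus C1 holds and $R_n=o(r_n)$, which gives (5) by Remark 2.2.

## 4 Discussions

### 4.1 Relation to the existing proofs

The path of weighted posteriors, the cumulant $\kappa$, and the comparison with sample size $n-1$ are taken from Iba and Yano (2025). For the log loss, these ideas go back to Watanabe (2010b), and the integrated form of (6) is equation (8) of Kariya (2026).

The tools are also familiar. If $f(t)=E_t[\nu]$, the first-order sensitivity formula identifies $g$ with $f-tf'$, the auxiliary function in the textbook proof of Taylor's theorem. Centring is a standard device in calculations with cumulants (see McCullagh, 1987). The second bound in Step 1 is the usual argument for exponential families (Lehmann and Romano, 2005, Section 2.7).

The simplification comes from differentiating $g$ directly, after centring, without computing $f'$ or $f''$. The two proofs compare as follows.

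| | Iba and Yano (2025) | Present proof |
|---|---|---|
| Derivatives computed | $f'$ and $f''$, in a separate lemma | $g'$ |
| Algebra | Three uses of the quotient rule, then five terms regrouped into $\kappa$ | One term, already equal to $-w\kappa$ |
| Remainder | A second-order expansion with a random intermediate point for each observation | $\int_0^1\lvert g'\rvert$ for one observation |
| Conditions | C1, C2, C3 | C1, C2 |

Step 1 also supplies the domination of the integrands containing $s^2$. Both proofs need it, whereas C3 lists only the powers $s^0$ and $s^1$.

### 4.2 The plug-in criterion

Iba and Yano (2025) also define a plug-in criterion $\mathrm{PCIC}_{\rm P}$, in which the first term of each summand in (1) becomes $\nu(X_i,\hat\theta)$, with $\hat\theta$ the posterior mean. Its target is $\mathbb E_{X_{n+1}}[\nu(X_{n+1},\hat\theta)]$. They motivate it for smooth $\nu$ and mention an analogous result, which is not part of their theorem. Such a result needs an assumption beyond C1–C3, as the following example shows.

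In Subsection 3.1, let $X_i$ be uniform on $\{-1,1\}$, and add $x\,\mathrm{sgn}(\theta)\,\mathbf 1\{\theta\in\mathbb Q\}$ to $\nu$. The added term vanishes almost everywhere in $\theta$ and has mean zero in $x$. It therefore affects neither C1–C3, nor the covariance correction, nor either generalisation error.

However, $\hat\theta=n\bar X/(n+1)$ is rational, where $\bar X$ is the sample mean. So $\mathrm{PCIC}_{\rm P}$ increases by $|\bar X|$, whose expectation is of exact order $n^{-1/2}$. The plug-in biases before and after the change cannot both be $o(r_n)$.

## 5 Conclusion

We have derived the asymptotic unbiasedness of $\mathrm{PCIC}_{\rm G}$ from the single identity $g'(w)=-w\kappa(w)$. The argument covers all evaluation and score functions admitted by the original theorem and dispenses with its domination condition. Once the remainder $R_n$ is negligible, Condition C1 is both necessary and sufficient for the conclusion.

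## Appendix A Conditions for the theorem

In the present notation, the conditions of Iba and Yano (2025) read as follows.

**(C1)** $\mathbb E[\mathcal G_{n-1}]-\mathbb E[\mathcal G_n]=o(r_n)$.

**(C2)** $\mathbb E\big[\sup_{0\le w\le1}|\kappa(w)|\big]=o(r_n)$.

**(C3)** Some integrable function $M(\theta)$ satisfies

$$
\pi(\theta)\exp\Big\{ws(X_1,\theta)+\sum_{k=2}^ns(X_k,\theta)\Big\}\,|\nu(X_1,\theta)|^l\,|s(X_1,\theta)|^j\le M(\theta)
$$

for all $w\in[0,1]$ and $l,j\in\{0,1\}$.

**Remark A.1 (Correspondence with the original conditions).** Iba and Yano subtract $\min_\theta\mathbb E[\nu(X_{n+1},\theta)]$ from $\nu$ before stating the conditions, so the expected generalisation error in their conditions is our $r_n$. Their weight set $\mathcal W^{(-1)}$, defined in Section 2.2 of the first arXiv version, consists of the vectors $(w,1,\ldots,1)$ with $0\le w\le1$. Our proof uses the supremum in C2 only over $0<w<1$. Finally, C3 at $w=0$ and $w=1$ already implies (2), so (2) adds nothing to the original hypotheses.
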